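# A Sharp Threshold for the Finite Decoupling of Zero-Sum Linear-Quadratic Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's nested algorithm finds the closed-loop saddle point of an infinite-horizon zero-sum linear-quadratic stochastic differential game from an infinite sequence of sign-definite algebraic Riccati equations. Each equation has the $n$ states and $r$ noise channels of the game and the $m_2$ inputs of the minimizer. For $n\ge2$ we determine when finitely many equations of this size, together with exact arithmetic, can replace the sequence. If $m_2>rn$, then under Wang's hypotheses $1+\lceil m_1/(m_2-rn)\rceil$ equations give the exact solution, where $m_1$ is the number of inputs of the maximizer. If $m_2\le rn$, no finite number suffices in general. The counterexamples start from any rational coefficients outside a hypersurface for which the minimizer's own problem is stabilizable with positive definite weights. The maximizer's control penalty is then raised by any sufficiently large integer. On these games accuracy $\varepsilon$ requires $\Omega(\log\log(1/\varepsilon))$ steps, so the nested algorithm is optimal up to a factor depending on the game.

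**Keywords:** Lower Bound, Finite Decoupling, Stabilizing Solution, Game-Theoretic Algebraic Riccati Equations

## 1 Introduction

In a zero-sum linear-quadratic stochastic differential game, a maximizer with $m_1$ inputs and a minimizer with $m_2$ inputs steer an $n$-dimensional linear system driven by $r$ Brownian motions. On an infinite horizon, Sun, Yong and Zhang [15] characterized closed-loop saddle points through the stabilizing solution of a game-theoretic algebraic Riccati equation (GTARE). Its quadratic term is indefinite. A common remedy is to reduce it to sign-definite algebraic Riccati equations (AREs).

Lanzon, Feng, Anderson and Rotkowitz [10] introduced such a reduction for deterministic systems and proved global and locally quadratic convergence. It was extended to state-dependent noise in [7], to control-dependent noise in [6], and to large systems in [3]. Wang [16] allowed both controls in the diffusion, and later gave learning and mean-field versions [17, 18]. All these methods reach the solution as a limit. Without noise the limit is avoidable in principle, since one spectral factorization of the Hamiltonian's characteristic polynomial determines the solution. We ask whether it is avoidable with noise.

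The answer depends on the number $rn$. When one input is added to the maximizer, the inverse of the change in the solution satisfies a sign-definite ARE with at most $rn+1$ inputs. On the other hand, up to $rn$ inputs can act independently on the diffusion alone, and this produces a solution of the game equation with no counterpart in the minimizer's equation. We obtain three results.

- **A finite scheme.** Under the hypotheses of [16], if $m_2>rn$, then $1+\lceil m_1/(m_2-rn)\rceil$ sign-definite AREs of the size used in [16] give the exact solution (Theorem 3.3).
- **A lower bound.** If $n\ge2$ and $m_2\le rn$, there are games satisfying the same hypotheses for which no finite number of such AREs suffices, however their coefficients are computed (Theorem 3.10). This happens even when the maximizer's control is absent from the diffusion. The cross terms emphasized in [16] are therefore not the cause.
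- **Optimality.** On these games, $T$ arithmetic operations and ARE solutions leave an error of at least $\exp(-\Gamma^T)$, where $\Gamma$ depends on the game. The nested algorithm has an error bound of the same doubly exponential form.

Several tools are borrowed. Inverting the unknown is standard in feedback synthesis [5] and was applied to indefinite stochastic Riccati equations in [13]. Algebraic obstructions to exact optimization appear in [2, 12]. Identifying a monodromy group by double transitivity and a transposition follows Harris [8]. The use of Siegel's theorem for integer specializations is classical [11, 14], and degree arguments for approximating algebraic numbers appear in [9].

Section 2 describes the games and the model of computation. Section 3 proves the results, and Section 4 works out a scalar example.

## 2 Preliminaries

### 2.1 Notation

- $(U;V)$ is the matrix with $U$ stacked above $V$. We write $\bar Z=I_r\otimes Z$ and $\tau(j)=j(j+1)/2$.
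- Complex symmetric matrices satisfy $P^\top=P$, without conjugation.
- For a function $\phi$ of a symmetric matrix $M$, the symmetric matrix $\nabla_M\phi$ is defined by $d\phi=\operatorname{tr}(\nabla_M\phi\,dM)$.
- $\mathfrak S_d$ and $\mathfrak A_d$ are the symmetric and alternating groups.
- Stability always means mean-square stability.

### 2.2 The Games and Their Riccati Equations

Let $m_1,m_2\ge1$, $u=(u_1;u_2)$, $B=[B_1\ B_2]$ and $D_l=[D_{l,1}\ D_{l,2}]$. The state equation and the payoff are

$$dX=(AX+Bu)\,dt+\sum_{l=1}^r(C_lX+D_lu)\,dw_l,$$

$$J=\mathbb E\int_0^\infty (X;u)^\top M(X;u)\,dt,\qquad M=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}.$$

Player 1 maximizes $J$ and Player 2 minimizes it. Put $C=(C_1;\dots;C_r)$, $D=(D_1;\dots;D_r)$ and

$$\Phi(P)=\begin{pmatrix}PA+A^\top P+C^\top\bar PC&PB+C^\top\bar PD\\B^\top P+D^\top\bar PC&D^\top\bar PD\end{pmatrix},\qquad \Lambda(P)=M+\Phi(P)=\begin{pmatrix}Q(P)&S(P)^\top\\S(P)&R(P)\end{pmatrix}.$$

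When $R(P)$ is invertible, define

$$K(P)=-R(P)^{-1}S(P),\qquad V(P)=(I;K(P)),\qquad \mathcal G(P)=Q(P)-S(P)^\top R(P)^{-1}S(P).$$

Subscripts $1,2$ on $K$, $S$ and $R$ denote the players' blocks. We have

$$\Lambda(P)V(P)=(\mathcal G(P);0).\tag{1}$$

The derivative of $\mathcal G(P)$ with respect to $M$ in a direction $\dot M$ is $V(P)^\top\dot MV(P)$.

The closed loop at $P$ is $A_P=A+BK(P)$, $C_P=C+DK(P)$. Its Lyapunov operator is $\mathcal L_P(Z)=ZA_P+A_P^\top Z+C_P^\top\bar ZC_P$. The substitution $u=K(P)x+v$ turns $\Lambda(P)$ into $\operatorname{diag}(\mathcal G(P),R(P))$. With $N=B^\top Z+D^\top\bar ZC_P$, this gives the increment formulas of [16, Propositions 3.1 and 3.3]:

$$\begin{aligned}\mathcal G(P+Z)&=\mathcal G(P)+\mathcal L_P(Z)-N^\top R(P+Z)^{-1}N,\\K(P+Z)&=K(P)-R(P+Z)^{-1}N.\end{aligned}\tag{2}$$

They hold for complex coefficients whenever the inverses exist.

An equation $\mathcal G(P)=0$ with $m$ inputs in total is an *ARE of size* $(n,m,r)$. A symmetric solution is *regular* if $\mathcal L_P$ is invertible. A real solution is *stabilizing* if its closed loop is stable, and it is then regular. A real ARE is *sign-definite* if it has a stabilizing solution with $R(P)\succ0$. For the GTARE of a game, a stabilizing solution must also lie in

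$$\operatorname{Dom}\mathcal G=\{P: R_{11}(P)\prec0,\ R_{22}(P)\succ0\}.$$

On this set $R(P)$ is invertible and has constant inertia.

As in [16], let $\mathcal A$ be the set of matrices $L$ with two properties. First, the feedback $(K_1(0);K_2(0)+L)$ is stabilizing. Second, the ARE of Player 1 obtained by fixing $u_2=(K_2(0)+L)x$ has a stabilizing solution $\tilde P_L$ with $R_{11}(\tilde P_L)\prec0$. The hypotheses of [16, Theorem 3.9] are the following.

**(H)** $R$ is invertible, $R_{22}\succ0$ and $\mathcal A\ne\emptyset$. Moreover $\mathcal G(0)=\sum_{l=0}^rE_l^\top E_l$, and for some $\Theta$ the system with drift matrix $A+BK(0)+\Theta E_0$ and diffusion matrices $C_l+D_lK(0)+\Theta E_l$ is stable.

The last condition holds whenever $\mathcal G(0)\succ0$. We also use the following classical fact [1].

**(F1)** If the system of a real ARE is stabilizable and $\Lambda(\hat Y)\succ0$, then the ARE has a stabilizing solution $Y\succ\hat Y$.

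Indeed, $Y-\hat Y$ is the value matrix of a control problem with the positive definite weight $\Lambda(\hat Y)$.

### 2.3 The Nested Scheme and Finite Decoupling

The nested scheme starts at $P^{(0)}=0$ and sets $P^{(j+1)}=P^{(j)}+Z^{(j)}$. With $P=P^{(j)}$, the correction $Z^{(j)}$ is the stabilizing solution of

$$\mathcal G(P)+\mathcal L_P(Z)-N_2^\top R_{22}(P+Z)^{-1}N_2=0,\tag{3}$$

where $N_2$ is Player 2's block of $N$. This ARE has size $(n,m_2,r)$. Part 1 of [16, Theorem 3.9] gives the following.

**(F2)** Under (H), each equation (3) is sign-definite, and $0\preceq P^{(j)}\preceq P^{(j+1)}\preceq\tilde P_L$ for every $L\in\mathcal A$. Moreover $\|\mathcal G(P^{(j+1)})\|=O(\|Z^{(j)}\|^2)$.

**Definition 2.1.** A *computation* starts with the number $1$ and the entries of the game's coefficients. Each step makes new numbers available in one of two ways:

- It adds, subtracts, multiplies or divides two available numbers.
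- It makes a *call*, which returns the stabilizing solution of a sign-definite ARE of size $(n,m_2,r)$ whose coefficients are available.

A game has a *finite decoupling* if some finite computation produces its stabilizing solution.

Only the size of a call is prescribed. A smaller equation can be padded with decoupled stable states and idle inputs. The computation may depend on the game in any way, so a lower bound also covers algorithms with branching.

The next lemma combines the convergence statement of [16] with a quadratic rate, known for $r=0$ from [10].

**Lemma 2.2.** *Assume (H), and let $\tilde P$ be a stabilizing solution of the GTARE. Then $\|\tilde P-P^{(j)}\|\le\Gamma\exp(-2^j/\Gamma)$ for all $j$, with $\Gamma$ depending on the game. In particular, $\tilde P$ is unique.*

*Proof.* By (F2), the iterates increase to a solution $P^*\in\operatorname{Dom}\mathcal G$. Its closed loop is the limit of the stable closed loops of (3), so its second moments grow at most polynomially.

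Let $X^*$ and $\tilde X$ be closed-loop states for $P^*$ and $\tilde P$, with arbitrary initial values. By (1), $V(P^*)^\top\Phi(\tilde P-P^*)V(\tilde P)=0$. Itô's formula then shows that $\mathbb E[X^{*\top}(\tilde P-P^*)\tilde X]$ is constant. It tends to zero by the Cauchy–Schwarz inequality, so $P^*=\tilde P$.

The derivative $\mathcal L_{\tilde P}$ of $\mathcal G$ at $\tilde P$ is invertible, and $0\preceq Z^{(j)}\preceq\tilde P-P^{(j)}$. Hence

$$\|\tilde P-P^{(j+1)}\|=O(\|\mathcal G(P^{(j+1)})\|)=O(\|\tilde P-P^{(j)}\|^2),$$

which gives the bound. ∎

## 3 Main Results

The argument has three parts.

1. **Construction** (Section 3.1). The maximizer's inputs are added $p$ at a time, each time through one ARE with at most $rn+p$ inputs.
2. **Structure of the solutions** (Section 3.2). For $m_2\le rn$, the game equation has more complex solutions than an ARE of size $(n,m_2,r)$. Varying the maximizer's penalty alone permutes them in every way.
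3. **Lower bound** (Section 3.3). Calls cannot separate these solutions from one another.

### 3.1 Exact Decoupling by Inversion

Let $R$ be symmetric and invertible, $\Pi\succ0$ and $c\in\mathbb R^{p\times n}$. Let $\mathcal H$ be the Riccati operator of the system $(A,B,C,D)$ with weight $\operatorname{diag}(c^\top\Pi^{-1}c,R)$. Its *dual* $\mathcal H^\vee$ is the Riccati operator of the system

$$dy=\Big(-A^\top y+c^\top v_0+\sum_{l=1}^rC_l^\top v_l\Big)dt+\sum_{l=1}^rv_l\,dw_l,\tag{4}$$

with the weight determined by

$$\Lambda^\vee(Y)=\begin{pmatrix}BR^{-1}B^\top-AY-YA^\top&Yc^\top&YC^\top-BR^{-1}D^\top\\cY&\Pi&0\\CY-DR^{-1}B^\top&0&\bar Y+DR^{-1}D^\top\end{pmatrix}.\tag{5}$$

The dual ARE has size $(n,p+rn,r)$. Its input block is $R^\vee(Y)=\operatorname{diag}(\Pi,\bar Y+DR^{-1}D^\top)$.

**Lemma 3.1.** *Let $Z\succ0$ and $Y=Z^{-1}$. Suppose that $R+D^\top\bar ZD$ has the same inertia as $R$. Then*

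$$R^\vee(Y)\succ0,\qquad \mathcal H^\vee(Y)=-Y\mathcal H(Z)Y.$$

*Moreover, $Y$ is a stabilizing solution of $\mathcal H^\vee=0$ if and only if $Z$ is a stabilizing solution of $\mathcal H=0$.*

*Proof.* The two Schur complements of $\begin{pmatrix}R&D^\top\\D&-\bar Y\end{pmatrix}$ are $R+D^\top\bar ZD$ and $-\bar Y-DR^{-1}D^\top$. By additivity of inertia, the second has the inertia of $-\bar Y$. Thus $R^\vee(Y)\succ0$.

Let $F$ be the gain of $\mathcal H$ at $Z$, and put $A^+=A+BF$, $C^+=C+DF$. Identity (1) reads

$$c^\top\Pi^{-1}c+A^\top Z+ZA^++C^\top\bar ZC^+=\mathcal H(Z),\qquad RF+B^\top Z+D^\top\bar ZC^+=0.\tag{6}$$

Multiply (5) on the right by $(Z;-\Pi^{-1}c;-\bar ZC^+)$ and use (6). The second block row is zero. The third is $C-C^++DF=0$. The first is

$$-BF-A-Y(\mathcal H(Z)-ZA^+)=-Y\mathcal H(Z).$$

Hence the dual gain is $(-\Pi^{-1}c;-\bar ZC^+)Y$, and $\mathcal H^\vee(Y)=-Y\mathcal H(Z)Y$.

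If $\mathcal H(Z)=0$, then by (6) the dual closed loop has drift matrix $ZA^+Z^{-1}$ and diffusion matrices $-ZC_l^+Z^{-1}$. It is stable exactly when $(A^+,C^+)$ is. ∎

**Proposition 3.2.** *Delete $p$ of Player 1's inputs from a game, and let $P$ be a stabilizing solution of the smaller game. Suppose that some $\hat P\in\operatorname{Dom}\mathcal G$ satisfies $\hat P\succ P$ and $\mathcal G(\hat P)\prec0$. Then the full game has a stabilizing solution $P^+$ with $P\preceq P^+\prec\hat P$. It is obtained from $P$ by linear algebra and at most one sign-definite ARE of size $(n',p+rn',r)$, where $n'\le n$.*

*Proof.* Since $R(\cdot)$ is monotone, every matrix between $P$ and $\hat P$ lies in $\operatorname{Dom}\mathcal G$.

**Step 1. The residual has rank at most $p$.** Let $E$ be the coordinate inclusion of the deleted inputs. Let $K^\circ$ be the gain of the smaller game, padded with zero rows. By (1) for that game, $\Lambda(P)(I;K^\circ)=(0;Ec)$ for some $c\in\mathbb R^{p\times n}$. With $T=R(P)^{-1}E$, it follows that $K^\circ=K(P)+Tc$. Since $E^\top K^\circ=0$,

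$$\mathcal G(P)=(I;K^\circ)^\top\Lambda(P)V(P)=c^\top E^\top K(P)=c^\top\Pi^{-1}c,\qquad \Pi^{-1}=-E^\top R(P)^{-1}E.$$

Player 1's diagonal block of $R(P)^{-1}$ is negative definite, so $\Pi\succ0$.

By (2), the map $\mathcal H(Z)=\mathcal G(P+Z)$ has the form treated in Lemma 3.1, with data $(A_P,B,C_P,D,c,\Pi,R(P))$. Put $\hat Z=\hat P-P$. The lemma gives

$$\Lambda^\vee(\hat Z^{-1})\succ0.\tag{7}$$

**Step 2. Removal of unobserved states.** The system $A^\circ=A_P+BTc$, $C^\circ=C_P+DTc$ is stable. Let $O\succeq0$ solve

$$OA^\circ+A^{\circ\top}O+C^{\circ\top}\bar OC^\circ+c^\top c=0.\tag{8}$$

If $O=0$, then $c=0$ and we take $P^+=P$. Otherwise choose $U\in\mathbb R^{n'\times n}$ of full row rank with $\ker U=\ker O$.

For $x\in\ker O$, equation (8) gives first $cx=0$ and $OC_l^\circ x=0$, and then $OA^\circ x=0$. So $\ker U$ is invariant under $(A^\circ,C^\circ)$, and $(A_P,C_P)$ agrees with $(A^\circ,C^\circ)$ on it. We may therefore define reduced data by

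$$A'U=UA_P,\quad C_l'U=U(C_P)_l,\quad c'U=c,\quad B'=UB,\quad D_l'=UD_l,$$

keeping $\Pi$ and $R(P)$. Let $\mathcal H'$ be their Riccati operator. The reduced system $A^{\circ\prime}=A'+B'Tc'$, $C^{\circ\prime}=C'+D'Tc'$ is stable. Equation (8) holds for it with the matrix $O'\succ0$ defined by $O=U^\top O'U$.

**Step 3. Solution of the reduced dual ARE.** In the reduced version of (4), write $y=O'x$ and choose

$$(v_1;\dots;v_r)=-\bar O'C^{\circ\prime}x,\qquad v_0=-\big(c'+T^\top(B'^\top O'+D'^\top\bar O'C^{\circ\prime})\big)x.$$

By (8), this gives $dx=A^{\circ\prime}x\,dt-\sum_lC_l^{\circ\prime}x\,dw_l$. So the reduced dual system is stabilizable.

At $\hat Y=U\hat Z^{-1}U^\top$, the reduced matrix (5) equals $W\Lambda^\vee(\hat Z^{-1})W^\top$, where $W=\operatorname{diag}(U,I_p,I_r\otimes U)$. It is positive definite by (7). By (F1), the reduced dual ARE is sign-definite, with stabilizing solution $Y\succ\hat Y$.

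**Step 4. Return to the game.** Set $P^+=P+U^\top Y^{-1}U$. By Schur complements, $Y\succ\hat Y$ gives $P^+\prec\hat P$. Hence $P^+\in\operatorname{Dom}\mathcal G$, and $R(P^+)$ has the inertia of $R(P)$. Lemma 3.1 now shows that $Y^{-1}$ is a stabilizing solution of $\mathcal H'=0$. Therefore

$$\mathcal G(P^+)=U^\top\mathcal H'(Y^{-1})U=0.$$

The closed loop at $P^+$ agrees with $(A^\circ,C^\circ)$ on $\ker U$. On the quotient it induces the stable closed loop of $\mathcal H'$. A block triangular system with stable diagonal blocks is stable, because rescaling makes the off-diagonal blocks arbitrarily small. ∎

**Theorem 3.3.** *Under (H), the GTARE has a stabilizing solution $\tilde P$. If in addition $m_2>rn$, the game has a finite decoupling with at most*

$$1+\left\lceil\frac{m_1}{m_2-rn}\right\rceil$$

*calls.*

*Proof.* Substitute $u=K(0)x+v$, which changes neither $\mathcal G$ nor the closed loops. For $0\le i\le m_1$, let game $i$ be obtained by deleting the last $m_1-i$ components of $v_1$. The ARE of game $0$ is (3) at $P=0$. One call gives its stabilizing solution $P^{(1)}$.

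Fix $L\in\mathcal A$, and let $\mathcal G_L$ be the corresponding Riccati operator of Player 1. Its derivative at $\tilde P_L$ is a stable Lyapunov operator, so it maps some $W\succ0$ to $-I$. For small $\epsilon>0$, the matrix $\hat P=\tilde P_L+\epsilon W$ satisfies $\mathcal G_L(\hat P)\prec0$ and $R_{11}(\hat P)\prec0$. Thus the form $\Lambda(\hat P)$ is negative definite on the subspace $v_2=Lx$. By (F2), $\hat P\succ P^{(1)}\succeq0$, so $R_{22}(\hat P)\succ0$.

In game $i$, the number $x^\top\mathcal G(\hat P)x$ is the value $\max_{v_1}\min_{v_2}$ of this form. Taking $v_2=Lx$ shows that $\mathcal G(\hat P)\prec0$ in every game $i$.

We can therefore apply Proposition 3.2 repeatedly with the same $\hat P$, adding at most $p$ inputs each time. With $p=1$ this proves existence. If $m_2>rn$, take $p=m_2-rn$. Each of the $\lceil m_1/p\rceil$ applications then uses at most one call. ∎

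The procedure needs neither $L$ nor $\hat P$. The constant weights in (5) may be indefinite. However, shifting $Y$ by a rational matrix close to $\hat Y$ makes them positive definite, and a feedback substitution then removes the cross weight. So the theorem also holds for calls restricted to $Q\succeq0$, $S=0$, $R\succ0$, as in (3).

### 3.2 Structural Properties of the Solution Set

From now on assume

$$n\ge2,\qquad 1\le m_2\le rn.\tag{9}$$

In particular $r\ge1$. Let $\mathcal D$ be either the space of all complex tuples $b=(A,B,C,D,M)$ or its subspace $D_{1,1}=\dots=D_{r,1}=0$. The proofs cover both choices.

Let $\mathcal X$ be the set of pairs $(b,P)$ with $\det R(P)\ne0$ and $\mathcal G(P)=0$. Solving for $Q$ identifies $\mathcal X$ with a Zariski open subset of an affine space of dimension $\dim\mathcal D$. The projection $\mathcal X\to\mathcal D$ is a local isomorphism exactly at the regular solutions, and such solutions exist.

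Hence there is a nonzero polynomial $h$ over $\mathbb Q$ such that the projection is a finite unramified covering over $\{h\ne0\}$. Let $d$ be its number of sheets. Regular solutions persist under perturbation, so no $b\in\mathcal D$ has more than $d$ of them. Continuation along loops in $\{h\ne0\}$ defines the *monodromy group*, a subgroup of $\mathfrak S_d$. Multiplying $h$ by a nonzero polynomial does not change this group.

Define $h_0$ and $d_0$ in the same way for all AREs of size $(n,m_2,r)$. *Player 2's equation* $\mathcal G_2(P)=0$ is the ARE obtained from $b$ by setting $u_1=0$. Its weight is

$$M_2=\begin{pmatrix}Q&S_2^\top\\S_2&R_{22}\end{pmatrix}.$$

**Lemma 3.4.** *Under (9), $2^n\le d_0<d$.*

*Proof.* Let $A=\operatorname{diag}(1,\dots,n)$, and let $\mathbf 1$ be the vector of ones. For $\mathcal I\subseteq\{1,\dots,n\}$, take the positive definite matrix $(1/(i+j))_{i,j\in\mathcal I}$. Let $P_{\mathcal I}$ be its inverse, padded with zeros. Then

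$$P_{\mathcal I}A+AP_{\mathcal I}-P_{\mathcal I}\mathbf 1\mathbf 1^\top P_{\mathcal I}=0.$$

The eigenvalues of $A-\mathbf 1\mathbf 1^\top P_{\mathcal I}$ are $-i$ for $i\in\mathcal I$ and $i$ otherwise. No two of them, equal or distinct, sum to zero. So these $2^n$ solutions are regular, and $d_0\ge2^n$.

For the strict inequality, keep $A$ and take

$$B_1=[\mathbf 1\ \ 0],\quad B_2=0,\quad C=0,\quad D_{l,1}=0,\quad R_{11}=I,$$

with all other weights zero. Choose the real matrix $(D_{1,2};\dots;D_{r,2})$ with full column rank. This is possible because $m_2\le rn$. At $P=P_{\{1,\dots,n\}}\succ0$, the matrix $R(P)$ is invertible and $K_2(P)=0$. Thus $P$ is a nonzero regular solution.

Perturb $A,B_2,C$ and the $D_{l,2}$ slightly. The nonzero regular solution persists, and we can arrange that Player 2's equation has $d_0$ regular solutions for some weight $M_2$. Now give Player 2 the weight $\epsilon M_2$, keeping $R_{11}=I$, $S_1=0$ and $R_{12}=0$. With $\mathcal G_2$ formed from $M_2$,

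$$\mathcal G(\epsilon P')=\epsilon\big(\mathcal G_2(P')-\epsilon P'B_1B_1^\top P'\big).$$

For small $\epsilon\ne0$, this equation has $d_0$ regular solutions $\epsilon P'$ tending to zero. It has one more, near the nonzero regular solution. So $d\ge d_0+1$. ∎

**Lemma 3.5.** *Let $s\ge3$ and $1\le j\le n$. Let $\Omega$ be a complex symmetric $sn\times sn$ matrix of rank $sj$, and put $\mathcal N=\{G\in\mathbb C^{sn\times n}:G^\top\Omega G=0\}$.*

1. *If $j<n$, the codimension of $\mathcal N$ exceeds $\tau(n)-\tau(n-j)$.*
2. *If $j=n$, the elements of $\mathcal N$ of rank $n$ form a nonempty connected set.*

*Proof.* For (1), put $q=sj$. After a congruence we may delete the rows belonging to $\ker\Omega$ and consider $\{G\in\mathbb C^{q\times n}:G^\top G=0\}$. The columns of such a matrix lie in a totally isotropic subspace of dimension $a=\min(n,\lfloor q/2\rfloor)$. These subspaces form a variety of dimension $a(q-a)-\tau(a)$. So the codimension is at least $(q-a)(n-a)+\tau(a)$.

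If $a=n$, this number is $\tau(n)$, which suffices. Otherwise $j\le a<n$, and

$$(q-a)(n-a)+\tau(a)\ \ge\ \tau(n)-\tau(n-a)\ \ge\ \tau(n)-\tau(n-j).$$

The first inequality is strict if $q$ is odd. The second is strict if $q$ is even, because then $a=q/2>j$.

For (2), these elements form one orbit of the orthogonal group of $\Omega$, by Witt's theorem. Since $sn>2n$, the orbit is nonempty and its stabilizers contain a reflection. It is therefore an orbit of the connected special orthogonal group. ∎

**Proposition 3.6.** *The monodromy group is doubly transitive.*

*Proof.* Put $s=r+2$, $G=(I;A_P;C_P)$ and $g=(0;B;D)$. The tuple $(g,P,K(P),R(P),G)$ determines $A,C,R,S$ and $Q$. It is a coordinate system on $\mathcal X$, in which $A_P$ and $C_P$ vary freely.

Put $\mathbf Z=\begin{pmatrix}0&Z\\Z&0\end{pmatrix}\oplus\bar Z$. By (2), $P+Z$ is a second solution exactly when $R(P)+g^\top\mathbf Zg$ is invertible and $G^\top\Omega G=0$, where

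$$\Omega=\mathbf Z-\mathbf Zg\,(R(P)+g^\top\mathbf Zg)^{-1}g^\top\mathbf Z=\mathbf Z\,(I+gR(P)^{-1}g^\top\mathbf Z)^{-1}.$$

This matrix does not depend on $G$. If $Z$ has rank $j$, then $\Omega$ has rank $sj$. The equation $G^\top\Omega G=0$ is invariant under right multiplication of $G$ by $GL_n$. So the bound of Lemma 3.5(1) also holds when the top block of $G$ is fixed to be $I$.

Symmetric matrices of rank $j$ form a variety of dimension $\tau(n)-\tau(n-j)$. Hence pairs of solutions with $1\le j<n$ form a set of dimension less than $\dim\mathcal D$. After multiplying $h$ by a suitable polynomial, no such pair lies over $\{h\ne0\}$.

For $j=n$, first let $G$ be any matrix of rank $n$. The map $G\mapsto G^\top\Omega G$ is a submersion at such matrices. So the solutions $(g,P,K(P),R(P),Z,G)$ form a smooth variety, and forgetting $G$ is an open map onto a connected base. Its fibers are connected by Lemma 3.5(2). This variety is therefore connected, and hence irreducible. Restricting to matrices with invertible top block and normalizing that block preserves irreducibility.

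Thus the space of ordered pairs of distinct solutions over $\{h\ne0\}$ is connected, which is the assertion. ∎

Let $e\in\mathcal D$ have $R_{11}=-I$ and all other coefficients zero. Passing from $b$ to $b+ke$ adds $k|u_1|^2$ to the maximizer's penalty.

**Proposition 3.7.** *For every $b$ outside a hypersurface in $\mathcal D$, the solutions along the line $\kappa\mapsto b+\kappa e$ have monodromy group $\mathfrak S_d$.*

*Proof.* **Step 1. A double solution.** Choose a real matrix $B\ne0$ and a real gain $K$ with $K_1\ne0$. Let $\Xi$ be real and skew-symmetric, with all off-diagonal entries nonzero. Define $b_0$ by

$$C_1=\operatorname{diag}(1,\dots,n),\qquad A=\Xi-\tfrac12C_1^2-BK,\qquad M=[-K\ \ I]^\top[-K\ \ I],$$

with $D=0$ and all other $C_l$ zero. Then $P=0$ is a solution with gain $K$, and

$$\mathcal G(Z)=\mathcal L_0(Z)-ZBB^\top Z,\qquad \mathcal L_0(Z)=[Z,\Xi]-\tfrac12[C_1,[C_1,Z]].$$

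For real symmetric $Z$ we have $\operatorname{tr}(Z\mathcal L_0(Z))=-\frac12\|[C_1,Z]\|_F^2$. A real element of the kernel is therefore diagonal and commutes with $\Xi$, so it is scalar. Thus $\ker\mathcal L_0=\mathbb CI$, and $\mathcal L_0$ maps the traceless symmetric matrices bijectively to themselves.

For $(b,P)$ near $(b_0,0)$, write $P=\zeta I+P^\circ$ with $P^\circ$ traceless. The traceless part of the equation determines $P^\circ(\zeta,b)$ holomorphically, with $P^\circ(\zeta,b_0)=O(\zeta^2)$. The trace becomes a scalar equation $\psi(\zeta,b)=0$, where

$$\psi(\zeta,b_0)=-\zeta^2\operatorname{tr}(BB^\top)+O(\zeta^3),\qquad \nabla_M\psi(0,b_0)=V(0)V(0)^\top.$$

By Weierstrass preparation, $\psi$ is a unit times $(\zeta-\zeta_0(b))^2-f(b)$, with $\zeta_0$ and $f$ holomorphic. The derivative of $f$ at $b_0$ along $e$ is a nonzero multiple of $\operatorname{tr}(K_1^\top K_1)$. So $\mathcal B=\{f=0\}$ is a smooth local hypersurface transversal to $e$. A small loop around it exchanges the two solutions near $0$.

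For $b\in\mathcal B$, let $P_b$ be the double solution and put $V_b=V(P_b)$. A variation $\dot M$ enters the linearized equation only through $V_b^\top\dot MV_b$. Hence $\nabla_Mf(b)=V_b\Sigma_bV_b^\top$. The matrix $\Sigma_b$ is invertible near $b_0$, since $\Sigma_{b_0}$ is a nonzero multiple of $I$.

The map $Z\mapsto\Phi(Z)V_b$ is also injective near $b_0$. Indeed, at $b_0$ its vanishing gives $\mathcal L_0(Z)=0$ and $B^\top Z=0$, so $Z=0$. After shrinking $\mathcal B$, we have on it

$$\Lambda(P_b)\nabla_Mf=0,\qquad \Phi(Z)\nabla_Mf=0\ \Longrightarrow\ Z=0.\tag{10}$$

**Step 2. The loop fixes all other solutions.** The solution $P_b$ is not regular, so $h$ vanishes on $\mathcal B$. Choose a point of $\mathcal B$ near which $\{h=0\}$ coincides with $\mathcal B$. Take local coordinates $(t,w)$ there, with $t=f$.

Each of the $d$ solutions is a convergent Puiseux series $P=\sum_\alpha P_\alpha(w)t^\alpha$. Its exponents are bounded below, because its entries are integral over $\mathbb C[b,1/h]$. Differentiating the equation gives $\dot P=-\mathcal L_P^{-1}(V(P)^\top\dot MV(P))$. So for every entry $\phi=\sum_\alpha\phi_\alpha(w)t^\alpha$ of $P$, the gradient $\nabla_M\phi$ has the form $V(P)\Sigma V(P)^\top$. By (1),

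$$\Lambda(P)\nabla_M\phi=0,\qquad \nabla_M\phi=\sum_\alpha\big(\alpha\phi_\alpha t^{\alpha-1}\nabla_Mf+t^\alpha\nabla_M\phi_\alpha\big).\tag{11}$$

Suppose that the least exponent $\alpha$ of $P$ is negative. The coefficient of $t^{2\alpha-1}$ in (11) gives $\phi_\alpha\Phi(P_\alpha)\nabla_Mf=0$ on $\mathcal B$ for every entry $\phi$. By (10), $P_\alpha\equiv0$, a contradiction. So all exponents are nonnegative.

Suppose next that $P$ has noninteger exponents, and let $\alpha$ be the least one. The coefficient of $t^{\alpha-1}$ in (11) gives $\phi_\alpha\Lambda(P_0)\nabla_Mf=0$. Some $\phi_\alpha$ is nonzero on a dense subset of $\mathcal B$, so $\Lambda(P_0)\nabla_Mf=0$ on $\mathcal B$. By (10), $P_0=P_b$. Thus $P$ is one of the two solutions of Step 1.

The loop therefore acts as a transposition. By Proposition 3.6, the monodromy group over $\mathcal D$ is $\mathfrak S_d$.

**Step 3. Restriction to lines.** Take $h$ squarefree. Consider the lines parallel to $e$ on which its leading coefficient and its discriminant in $\kappa$ do not vanish. They form a nonempty Zariski open set, over which $\{h\ne0\}$ is a fiber bundle with punctured lines as fibers. By the homotopy sequence, the monodromy group of each fiber is the same normal subgroup of $\mathfrak S_d$.

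The lines that cross $\mathcal B$ near the point chosen in Step 2 form an open set, so they include such a fiber. The normal subgroup thus contains a transposition, and equals $\mathfrak S_d$. ∎

We next use Siegel's theorem [14]. It states that a $\mathbb Q$-rational function with at least three distinct complex poles, on a smooth projective geometrically irreducible curve over $\mathbb Q$, takes integer values at only finitely many rational points.

**Proposition 3.8.** *There is a nonzero polynomial $\Delta$ on $\mathcal D$ with the following property. Let $b$ be rational with $\Delta(b)\ne0$. Then for all but finitely many integers $k$, the equation with coefficients $b+ke$ has exactly $d$ solutions, and their Galois group over $\mathbb Q$ contains $\mathfrak A_d$.*

*Proof.* Choose $\Delta$ so that $\Delta(b)\ne0$ has two consequences: Proposition 3.7 applies, and Player 2's equation has $d_0$ regular solutions. Along the line $b+\kappa e$, the operator $\mathcal G$ is holomorphic in $1/\kappa$ near these solutions and reduces to $\mathcal G_2$ at $\kappa=\infty$. So the permutation $\sigma$ given by a loop around $\infty$ has at least $d_0\ge4$ fixed points.

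The entries of the solutions generate an extension of $\mathbb Q(\kappa)$. Its Galois group is $\mathfrak S_d$, and remains so over $\mathbb C(\kappa)$. For a subgroup $H$, the fixed field is therefore the function field of a geometrically irreducible curve $\mathcal C_H$ over $\mathbb Q$. The poles of $\kappa$ on $\mathcal C_H$ correspond to the cycles of $\sigma$ on $\mathfrak S_d/H$.

For all but finitely many $k$, the Galois group at $\kappa=k$ is a decomposition group. If it equals $H$, then $\mathcal C_H$ has a rational point with $\kappa=k$. Suppose that $H$ occurs for infinitely many integers. By Siegel's theorem, $\sigma$ has at most two cycles on $\mathfrak S_d/H$.

The group $\mathfrak A_4$ on four fixed points of $\sigma$ commutes with $\sigma$. It has no subgroup of index two, so it preserves each of these cycles. On each cycle it acts by powers of $\sigma$. Its nontrivial commutator subgroup therefore acts trivially on $\mathfrak S_d/H$. So $H$ contains a nontrivial normal subgroup of $\mathfrak S_d$. Since $d\ge5$ by Lemma 3.4, $H\supseteq\mathfrak A_d$. ∎

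### 3.3 Lower Bound for Decoupled Computations

A call may use special coefficients, so we need a bound that holds at every coefficient tuple.

**Lemma 3.9.** *There is a finite list of polynomials $F(a,z)$ over $\mathbb Q$, of degree at most $d_0$ in $z$, with the following property. Let $P$ be a regular solution of an ARE of size $(n,m_2,r)$ with coefficient tuple $a$. Then each entry of $P$ is a root of some $F(a,\cdot)\not\equiv0$ from the list.*

*Proof.* Fix an entry $(i,j)$. On $\{h_0\ne0\}$, put $F(a,z)=h_0(a)^\nu\prod_P(z-P_{ij})$, where the product runs over the $d_0$ solutions. For large $\nu$ this is a nonzero polynomial over $\mathbb Q$. Put it on the list, together with all its partial derivatives in $a$.

Given $a$, let $\ell\ge0$ be the least order of a derivative that is a nonzero polynomial in $z$ at $a$. A regular solution extends holomorphically, so $F(a+\epsilon v,P_{ij}(a+\epsilon v))=0$ for every direction $v$ and all small $\epsilon$. Divide by $\epsilon^\ell$ and let $\epsilon\to0$. Since $v$ is arbitrary, every derivative of order $\ell$ vanishes at $(a,P_{ij})$. ∎

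**Theorem 3.10.** *Assume (9), and let $b\in\mathcal D$ be rational and satisfy the following conditions:*

- *$\Delta(b)\ne0$, with $\Delta$ from Proposition 3.8;*
- *$M_2\succ0$, and Player 2 can stabilize the system when $u_1=0$.*

*Then for every sufficiently large integer $k$, the game $b+ke$ has the following properties.*

1. *It satisfies (H) and has no finite decoupling.*
2. *There is $\Gamma>1$, depending on the game, such that every matrix $P$ produced by a computation of $T\ge1$ steps satisfies $\|P-\tilde P\|\ge\exp(-\Gamma^T)$.*
3. *As $\varepsilon\to0$, the least number of steps needed for accuracy $\varepsilon$ is $\Theta(\log\log(1/\varepsilon))$. The nested scheme attains this order.*

*The conclusions remain true if a step may also return any regular solution of any complex ARE of size $(n,m_2,r)$, or any root of a nonzero polynomial of degree at most $2^n$, in each case with available coefficients.*

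*Proof.* **Step 1. The hypotheses (H).** As $k\to\infty$, the matrix $R$ becomes invertible, $K_1(0)\to0$, and

$$\mathcal G(0)\to Q-S_2^\top R_{22}^{-1}S_2\succ0.$$

Let $\Theta_2$ be a stabilizing gain of Player 2, and put $L=\Theta_2-K_2(0)$. Player 1's ARE for $u_2=\Theta_2x$ depends smoothly on $1/k$. At $1/k=0$ it is a stable Lyapunov equation. By the implicit function theorem, for large $k$ it has a bounded stabilizing solution, at which Player 1's input block is negative definite. So $L\in\mathcal A$, and (H) holds.

By Theorem 3.3, $\tilde P$ exists. We also take $k$ beyond the exceptions in Proposition 3.8.

**Step 2. No exact solution.** By Lemma 3.9 and $2^n\le d_0$, each step adjoins at most $\tau(n)$ numbers, each of degree at most $d_0$ over the previous field. So all computed numbers lie in a tower

$$\mathbb Q=\mathbb K_0\subseteq\dots\subseteq\mathbb K_\ell,\qquad[\mathbb K_{i+1}:\mathbb K_i]\le d_0<d,\qquad \ell\le\tau(n)T.$$

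Let $H_i\subseteq\mathfrak S_d$ be the Galois group of the $d$ solutions over $\mathbb K_i$. We know that $H_0\supseteq\mathfrak A_d$. If $H_i\supseteq\mathfrak A_d$, then $H_{i+1}\cap\mathfrak A_d$ has index less than $d$ in $\mathfrak A_d$. For $d\ge5$ no proper subgroup has such an index, so $H_{i+1}\supseteq\mathfrak A_d$.

Thus $H_\ell$ moves $\tilde P$, and some entry $\tilde P_{ij}$ lies outside $\mathbb K_\ell$. This proves (1).

**Step 3. The error bound.** Let $\operatorname{ht}$ be the absolute logarithmic height. We use three standard inequalities [4, Chapter 1]:

- The sum, difference, product or quotient of $x$ and $y$ has height at most $\operatorname{ht}x+\operatorname{ht}y+\log2$.
- A root of a nonzero polynomial has height at most $\log2$ plus the sum of the heights of the coefficients.
- A nonzero algebraic number $\beta$ satisfies $\log|\beta|\ge-\deg\beta\cdot\operatorname{ht}\beta$.

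The list in Lemma 3.9 is finite. So each step multiplies one plus the largest available height by at most a constant. The number $\beta=P_{ij}-\tilde P_{ij}$ is nonzero by Step 2. Its height is at most $\Gamma_1^T$, with $\Gamma_1$ depending on the game, and its degree is at most $d\,d_0^{\tau(n)T}$. The third inequality proves (2).

Each iteration of the nested scheme uses one call and a bounded number of arithmetic steps. So (3) follows from (2) and Lemma 2.2. ∎

**Corollary 3.11.** *Fix $n\ge2$, $m_1,m_2\ge1$ and $r\ge0$. Every game of these dimensions satisfying (H) has a finite decoupling if and only if $m_2>rn$. The same equivalence holds for the games with $D_{l,1}=0$ for all $l$.*

*Proof.* Sufficiency is Theorem 3.3. The second condition of Theorem 3.10 defines a nonempty open set of real tuples in $\mathcal D$. This set contains rational tuples with $\Delta(b)\ne0$, which gives necessity. ∎

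The proof gives no explicit bound on how large $k$ must be. It also does not cover calls with more states, inputs or noise channels than (3).

## 4 Numerical Example

Theorem 3.10 assumes $n\ge2$, but both sides of the threshold can be checked by hand in one scalar family. Let $n=r=m_1=m_2=1$, and for an integer $k\ge8$ consider

$$dX=(u_1+u_2)\,dt+u_2\,dw,\qquad J=\mathbb E\int_0^\infty(X^2-ku_1^2+u_2^2)\,dt.$$

For $L=-3/4$, Player 1's ARE is $P^2/k-\frac{15}{16}P+\frac{25}{16}=0$. Its left side is negative at $P=3$, so its smaller root is stabilizing and (H) holds. The GTARE is

$$1+\frac{P^2}{k}-\frac{P^2}{1+P}=0,\qquad\text{that is,}\qquad P^2(P+1)=k(P^2-P-1).$$

A rational root of this monic cubic is an integer. For integer $P$, the number $P^2-P-1$ is coprime to $P^2(P+1)$, so it must equal $\pm1$. This leaves $k\in\{-2,0,12\}$. Hence $\tilde P$ has degree three for every $k\ge8$ other than $12$.

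A call of size $(1,1,1)$ solves an equation of degree at most two. Every computed number therefore has degree a power of two, and these games have no finite decoupling. At the exceptional value $k=12$, the stabilizing solution is $\tilde P=2$.

Now give Player 2 a second input with unit weight and no effect on the state. The GTARE is unchanged, but $m_2=2>rn$. The first call returns $\varphi=(1+\sqrt5)/2$. The second is the dual ARE

$$\Big(\frac1{\varphi^2}-\frac1k\Big)(1+2\varphi Y)-\frac{\varphi^2}{k}Y^2-\frac{(\varphi^{-1}Y+\varphi^{-2})^2}{Y+\varphi^{-2}}=0,$$

which has two inputs. Its stabilizing solution gives $\tilde P=\varphi+1/Y$ exactly. For $k=8$, we find $Y\approx1.1536$ and $\tilde P\approx2.4849$.

## References

1. M. Ait Rami and X. Y. Zhou. Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. *IEEE Trans. Automat. Control* 45 (2000).
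2. C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3 (1988).
3. P. Benner, J. Heiland and S. W. R. Werner. A low-rank solution method for Riccati equations with indefinite quadratic terms. arXiv:2111.06516.
4. E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.
5. S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
6. V. Dragan and I. G. Ivanov. Computation of the stabilizing solution of game theoretic Riccati equation arising in stochastic $H_\infty$ control problems. *Numer. Algorithms* 57 (2011).
7. Y. Feng and B. D. O. Anderson. An iterative algorithm to solve state-perturbed stochastic algebraic Riccati equations in LQ zero-sum games. *Systems Control Lett.* 59 (2010).
8. J. Harris. Galois groups of enumerative problems. *Duke Math. J.* 46 (1979).
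9. H. T. Kung. The computational complexity of algebraic numbers. *SIAM J. Numer. Anal.* 12 (1975).
10. A. Lanzon, Y. Feng, B. D. O. Anderson and M. Rotkowitz. Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method. *IEEE Trans. Automat. Control* 53 (2008).
11. P. Müller. Finiteness results for Hilbert's irreducibility theorem. *Ann. Inst. Fourier* 52 (2002).
12. J. Nie, K. Ranestad and B. Sturmfels. The algebraic degree of semidefinite programming. *Math. Program.* 122 (2010).
13. Z. Qian and X. Y. Zhou. A note on indefinite stochastic Riccati equations. arXiv:1203.3857.
14. J.-P. Serre. *Lectures on the Mordell–Weil Theorem*. Vieweg, 1989.
15. J. Sun, J. Yong and S. Zhang. Linear quadratic stochastic two-person zero-sum differential games in an infinite horizon. *ESAIM Control Optim. Calc. Var.* 22 (2016).
16. Y. Wang. A nested iterative algorithm for zero-sum linear-quadratic stochastic differential games in an infinite horizon. arXiv:2511.01538.
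17. Y. Wang. Reinforcement learning method for zero-sum linear-quadratic stochastic differential games in infinite horizons. arXiv:2602.08075.
18. Y. Wang. An iterative computational framework for infinite-horizon mean-field linear-quadratic zero-sum stochastic differential games. arXiv:2606.08145.
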